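# One-Pass Tensor Completion and Planted CSPs: Linear Memory at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy completion of an order-$k$ tensor of side $n$ is believed to require about $n^{k/2}$ entries in polynomial time. Known algorithms at this threshold also hold about $n^{k/2}$ numbers in memory, although a tensor of constant rank has only $O(n)$ parameters. In asymmetric tensor PCA, such overparameterization is provably necessary. We show that it is unnecessary for completion. For $k=3$ and $k=4$, we give an algorithm that needs no warm start, reads $n^{k/2+o(1)}$ noisy entries once, stores $\tilde O(n)$ numbers, and runs in nearly linear time. Its entrywise error is minimax optimal up to a logarithmic factor. No symmetry or orthogonality is assumed, and any constant noise level is allowed. For every order $k$ and fixed $\varepsilon>0$, $\tilde O(n^{k/2})$ entries and $\tilde O(n^{\lceil k/2\rceil/2+\varepsilon})$ memory suffice. The same bounds give exact recovery in noisy $k$-XOR and in planted constraint satisfaction problems of distribution complexity $k$. We also show that the memory barrier returns when the noise is sufficiently large.

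## 1 Introduction

Ratings indexed by user, item and context, interactions in a hypergraph, and random parity constraints can all be viewed as noisy entries of a low-rank tensor. Such data often arrive as a stream that is much longer than the description of the model. A learner would like to process each observation once and keep little more than the model itself.

The sample complexity of this problem has been studied extensively. For an incoherent order-$k$ tensor of side $n$ and constant rank, $\tilde O(n^{k/2})$ random entries suffice in polynomial time. This has been shown with sum-of-squares relaxations (Barak and Moitra, 2016), spectral methods (Montanari and Sun, 2018; Xia et al., 2021; Stephan and Zhu, 2024), and spectrally initialized local search (Cai et al., 2019; Liu and Moitra, 2020). In the presence of noise, the exponent $k/2$ is conjectured to be optimal, because the problem contains noisy $k$-XOR (Barak and Moitra, 2016; Feldman et al., 2018).

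Much less is known about memory. The methods above retain their data. The subsampled power iteration of Feldman et al. (2015) uses each sample once, but its iterates have about $n^{k/2}$ nonzero coordinates. Linear memory is well understood for streaming matrix PCA (Mitliagkas et al., 2013; Hardt and Price, 2014; Gu et al., 2026). For tensors, Li et al. (2023) showed that online Riemannian gradient descent converges entrywise from $\tilde O(n)$ samples once a warm start is available. Their initialization, however, is computed from $\tilde O(n^{k/2})$ stored entries. Partial traces give a cheap start in symmetric tensor PCA (Hopkins et al., 2016), but they rely on symmetry.

Two lower bounds suggest that the product of samples and memory should be at least $n^k$. Dudeja and Hsu (2024) proved that in asymmetric tensor PCA, where every sample is a full noisy tensor, the product of samples, passes and memory is at least $n^{k-o(1)}$. Feldman et al. (2018) proved that a statistical algorithm for planted $k$-XOR that maps each sample to one of $s$ values needs $\tilde\Omega(n^k/s)$ samples. Read as predictions for completion, both say that linear memory costs $n^{k-1}$ samples. This leaves the following question.

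> Can a polynomial-time, one-pass algorithm reach the $n^{k/2}$ threshold with memory close to the size of the model?

**Our contributions.** We answer the question affirmatively for orders three and four, and reduce the memory exponent at every higher order.

The idea is easiest to describe for $k=3$. Run power iteration on the $n\times n^2$ unfolding, using fresh batches of $Dn^{3/2}$ entries and starting from a *coordinate vector*. After $t$ rounds the iterate has about $D^{2t}$ nonzero coordinates. Its squared correlation with the signal is about $D^{2t}/n$, up to a small loss per round. Memory therefore grows only as fast as correlation does. We stop when the support has size $\sqrt n$, at which point the intermediate vectors in $\mathbb R^{n^2}$ have had about $n$ nonzero coordinates at most. The correlation still tends to zero. Even so, contracting the remaining stream against this iterate yields about $Dn$ informative entries of an $n\times n$ *matrix* per batch, and that problem can be solved in linear memory.

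(a) For $k\in\{3,4\}$, we complete noisy tensors in one pass from $n^{k/2+o(1)}$ entries with $\tilde O(n)$ memory (Theorem 1). Memory and error are optimal up to logarithmic factors, and the sample exponent is the conjectured one.

(b) For every $k$, we reduce memory to $\tilde O(n^{\lceil k/2\rceil/2+\varepsilon})$ while keeping $\tilde O(n^{k/2})$ samples. For even $k$, this is essentially the square root of the previous requirement.

(c) We obtain the same bounds for exact recovery in planted constraint satisfaction problems (Theorem 3).

(d) We prove that the product barrier does hold for completion when the noise is very large (Theorem 4).

To our knowledge, these are the first polynomial savings in memory at the threshold for general noisy completion. Whether linear memory suffices for $k\ge5$ remains open.

| Method | Samples | Memory | Needs a warm start |
|---|---|---|---|
| Spectral start and refinement (Xia et al., 2021) | $\tilde O(n^{k/2})$ | all data | No |
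| Subsampled power iteration, planted CSPs (Feldman et al., 2015) | $\tilde O(n^{k/2})$ | $\tilde O(n^{k/2})$ | No |
| Online Riemannian descent (Li et al., 2023) | $\tilde O(n)$ | $O(n)$ | Yes |
| *Theorem 1(a)* | $n^{k/2+o(1)}$ | $\tilde O(n)$ | No |
| *Theorem 1(b)* | $\tilde O(n^{k/2})$ | $\tilde O(n^{1+\varepsilon})$ | No |

*Table 1: Guarantees for $k\in\{3,4\}$ when rank, incoherence, conditioning and noise are constant.*

## 2 Methodology

### 2.1 Background and notation

The order $k\ge3$ is fixed, and $c,C$ denote positive constants that depend only on $k$. Set $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_i$ for the indicator function of an index $i$.

Every finite index set carries the uniform *probability* measure. A function $f:I\to\mathbb R^q$ is viewed as a matrix with rows $f(i)$, and
$$
\|f\|^2=\mathbb E_i|f(i)|^2,\qquad \|f\|_\infty=\max_i|f(i)|,\qquad f^*g=\mathbb E_i f(i)^\top g(i).
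$$
Inner products and singular values of functions use the same normalization. We call $f$ a *frame* if $f^*f$ is the identity.

Splitting the modes of a tensor $T:[n]^k\to\mathbb R$ into two nonempty groups gives an *unfolding* $M(i,j)$. Its singular value decomposition is $M(i,j)=W(i)\Sigma V(j)^\top$, where $W,V$ are frames and $\Sigma$ is diagonal and positive. When the first group is the single mode $j$, the span of $W$ is the *mode subspace* $\mathcal U_j$. Its dimension $r_j$ is the $j$-th Tucker rank.

### 2.2 Completion from a stream

We observe independent, identically distributed pairs $(\omega,Y)$, where $\omega$ is uniform on $[n]^k$ and $Y=T(\omega)+\xi$.

**Assumption 1.** The noise satisfies $\mathbb E[\xi\mid\omega]=0$ and $\mathbb E[e^{u\xi}\mid\omega]\le e^{u^2\sigma^2/2}$ for all real $u$.

**Assumption 2.** The tensor is nonzero, $\|T\|_\infty\le1$, and every nonzero singular value of every unfolding is at least $\lambda$.

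Since $\|T\|\le1$ and $|W(i)\Sigma|^2=\mathbb E_jM(i,j)^2\le1$, every unfolding satisfies
$$
\operatorname{rank}M\le\lambda^{-2},\qquad \lambda I\preceq\Sigma\preceq I,\qquad \|W\|_\infty\le1/\lambda. \tag{1}
$$

**Example 1 (incoherent Tucker tensors).** Suppose that the mode subspaces have frames with $\|U_j\|_\infty^2\le\mu r$, and that all unfoldings have condition number at most $\kappa$. The top singular value of each unfolding is at least $\|T\|_\infty(\mu r)^{-k/2}$. After rescaling, Assumption 2 therefore holds with $1/\lambda=\kappa(\mu r)^{k/2}$. For $k=3$ these are the usual conditions. For $k\ge4$ they also involve the unfoldings that group several modes on each side.

**Example 2 (noisy XOR).** Let $v_1,\dots,v_k$ be sign vectors, and let $Y$ equal $v_1(\omega_1)\cdots v_k(\omega_k)$, flipped with probability $(1-\lambda)/2$. Both assumptions hold with $\sigma=1$.

For a failure probability $\delta\in(0,1/2)$, define
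$$
\Lambda=\max\{2,1/\lambda,\sigma\},\qquad L=\Lambda\delta^{-1}\log n,\qquad \Theta=L^{C_0},
$$
where $C_0$ is a sufficiently large constant depending only on $k$. The algorithm is given $\lambda$, $\Lambda$ and the Tucker ranks. For upper bounds, memory is counted in words, each holding an index or a real number. We use exact arithmetic, including decompositions of matrices of size $\Lambda^{O(1)}$, and do not analyze rounding.

### 2.3 The algorithm

The basic operation acts on a stream of triples $(i,j,y)$, where $(i,j)\in I\times J$ and $y$ is a scalar or a vector. Given $x:I\to\mathbb R$, it reads two fresh batches $\mathcal B_1,\mathcal B_2$ of $m$ triples each and accumulates
$$
z=\frac{|J|}{m}\sum_{(i,j,y)\in\mathcal B_1}x(i)\,y\,\mathbf 1_j,
\qquad
\mathsf{Round}(x)=\frac{|I|}{m}\sum_{(i,j,y)\in\mathcal B_2}\langle y,z(j)\rangle\,\mathbf 1_i. \tag{2}
$$
If $x$ has several columns, all of them are processed with the same batches. *Only nonzero rows are stored*, in a search tree.

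Algorithm 1 estimates $\mathcal U_k$. The other modes are handled by permuting the indices. Write $\omega=(i,j,l)\in[n]^a\times[n]^{b-1}\times[n]$.

> **Algorithm 1 (initialization).** Input: $D>1$ and an integer $\tau\ge1$. Set $m=\lceil Dn^{k/2}\rceil$ and $q=\lceil40k\Lambda^4/\delta\rceil$.
>
> 1. **Seed.** Draw $i_1,\dots,i_q$ independently and uniformly from $[n]^a$, and set $x_0=n^a(\mathbf 1_{i_1},\dots,\mathbf 1_{i_q})$. For $0\le t<\tau$, set $x_{t+1}=\mathsf{Round}(x_t)$, reading each sample as the triple $(i,(j,l),Y)$.
> 2. **Contract.** Let $Z_0$ be a frame spanning $r_k$ independent standard Gaussian vectors in $\mathbb R^n$. For $\lceil\log n\rceil+2$ steps, let $Z_{t+1}$ be an orthonormalization of $\mathsf{Round}(Z_t)$, now reading each sample as the triple $(l,j,Yx_\tau(i))$.
> 3. Project each row of the last frame onto the ball of radius $1/\lambda$, and return the result $P_k$.

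The factors $P_1,\dots,P_k$ are then improved by *sweeps*. Put $\phi_j(\omega)=\bigotimes_{j'\ne j}P_{j'}(\omega_{j'})$. A sweep reads one fresh batch. For every mode $j$ and index $l\in[n]$, it accumulates the normal equations of
$$
\hat w_j(l)=\arg\min_w\sum_{(\omega,Y):\,\omega_j=l}\big(Y-\langle w,\phi_j(\omega)\rangle\big)^2. \tag{3}
$$
Its estimate of the tensor is $\hat T(\omega)=\langle\hat w_1(\omega_1),\phi_1(\omega)\rangle$, kept in factored form. Its new factor for mode $j$ is the top $r_j$ left singular frame of $\hat w_j$.

> **Algorithm 2 (one-pass completion).** Input: $D$, $\tau$, a sample budget $N$, and an integer $K$.
>
> 1. Run Algorithm 1 for each mode.
> 2. Run $K$ sweeps with $m$ samples each, then two sweeps with $\lfloor N/4\rfloor$ samples each.
> 3. Return the estimate $\hat T$ of the last sweep.

**Origin of the ingredients.** Operation (2) is the subsampled power step of Feldman et al. (2015). Shah and Yu (2019) grow weighted neighborhoods from a single index in the graph of an unfolding, using stored data. Our analysis of the iteration in Step 2 follows the noisy power method of Hardt and Price (2014). The Kronecker features in (3) appear in Liu and Moitra (2020). Li et al. (2023) showed that fresh samples make local refinement entrywise accurate at nearly linear sample cost, and Lemma 2 below is a least-squares version of that fact. The new ingredient is to stop a sparse iteration halfway and use it to lower the order of the stream.

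## 3 One-Pass Noisy Tensor Completion

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Define $S$ and $N_0$ in either of the following ways.*

*(a) If $k\in\{3,4\}$ and $L\le n^{1/C}$, let*
$$
S=L^Cn,\qquad N_0=n^{k/2}\exp\big(C\sqrt{\log n\,\log L}\big).
$$

*(b) If $k\ge3$, $\varepsilon\in(0,1/2]$ and $L\le n^{\varepsilon/C}$, let*
$$
S=L^Cn^{\lceil k/2\rceil/2+\varepsilon},\qquad N_0=L^{C/\varepsilon}n^{k/2}.
$$

*There are explicit choices of $D$ and $\tau$ such that the following holds for all $1\le K\le n$ and $N\ge KN_0$. With probability at least $1-\delta$, Algorithm 2 reads at most $N$ samples in one pass, stores at most $S$ words, performs at most $L^CN$ operations, and returns $\hat T$ with*
$$
\|\hat T-T\|_\infty\le\Lambda^C\sigma\sqrt{\frac{n\log(n/\delta)}{N}}+n^{-K/4}.
$$

In the discussion below, $\Lambda$ and $\delta$ are constant. The exponents of $n$ in part (a) are unchanged if rank, incoherence, conditioning and noise all grow as $n^{o(1)}$.

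**Memory.** Any algorithm that achieves entrywise error below one with probability $1/2$ needs at least $n-1$ bits. Indeed, its final state must identify $v$ among the $2^n$ sign tensors $v\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1$. Part (a) attains this order up to logarithmic factors. The product of samples and memory is $n^{5/2+o(1)}$ for $k=3$ and $n^{3+o(1)}$ for $k=4$, polynomially below $n^k$ in both cases.

**Accuracy.** The mean squared error is $O(\sigma^2n\log n/N)$ once $K$ is large enough, which is the minimax rate up to the logarithm (see Xia et al., 2021). The bound holds at every entry. Without noise, the error decreases geometrically in $K$.

**Why the known barriers do not apply.** Operation (2) can address $n^b$ counters, so it is consistent with the bound of Feldman et al. (2018). Almost all of those counters remain zero. In the model of Dudeja and Hsu (2024), a single sample would fill all of them.

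### 3.1 Initialization

The main step in the proof of Theorem 1 is the following guarantee.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that*
$$
D\ge\Theta^6,\qquad D^{2\tau}\le n^a,\qquad D^{2\tau+1}\ge n^{a/2}\Theta^{24\tau}. \tag{4}
$$
*Algorithm 1 reads at most $Cm\log n$ samples. With probability at least $1-\delta/(2k)$, its output satisfies $\|P_k-U_k\|\le1/\Theta$ for some frame $U_k$ of $\mathcal U_k$, and it stores at most*
$$
\Theta\cdot\big(n+n^{(b-a)/2}D^{2\tau+1}\big)
$$
*words. If $b=2$, the exponent $2\tau+1$ in the memory bound can be replaced by $2\tau$.*

The iterates $x_t$ are far from incoherent, and the proof uses no spectral norm bound on a sampled unfolding. Because each batch is independent of the current iterate, conditional second moments are enough.

## 4 One-Pass Planted Constraint Satisfaction

We use the model of Feldman et al. (2018). Fix an arity $\ell$, a non-uniform distribution $\mathcal Q$ on $\{\pm1\}^\ell$, and a hidden assignment $v\in\{\pm1\}^n$. A clause consists of a uniform tuple $(i_1,\dots,i_\ell)$ of distinct variables and the signs $(u_1v_{i_1},\dots,u_\ell v_{i_\ell})$, where $u\sim\mathcal Q$ is drawn independently. The *distribution complexity* is the smallest size $k$ of a nonempty set $A\subseteq[\ell]$ with $\mathbb E\prod_{j\in A}u_j\ne0$. Noisy $k$-XOR, also known as sparse learning parity with noise, is the case $\ell=k$.

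**Theorem 3.** *Fix $\mathcal Q$ with distribution complexity $k\ge3$, and let $n\to\infty$ through multiples of $k$. A one-pass algorithm with nearly linear running time recovers $v$, up to a global sign and with probability $1-o(1)$, using either of the following:*

*(a) $n^{k/2}\exp(O(\sqrt{\log n\log\log n}))$ clauses and $\tilde O(n)$ words, if $k\in\{3,4\}$;*

*(b) $\tilde O(n^{k/2})$ clauses and $\tilde O(n^{\lceil k/2\rceil/2+\varepsilon})$ words, for any fixed $\varepsilon>0$.*

For example, 4-XOR with any constant flip probability below $1/2$ can be solved from $n^{2+o(1)}$ constraints with $\tilde O(n)$ memory. The algorithm of Feldman et al. (2015) uses vectors of dimension about $n^2$ for this problem.

## 5 A Memory Barrier at Large Noise

With unrestricted memory, larger noise can be offset by multiplying the sample size by $\sigma^2$. The next result shows that this fails with linear memory, so Theorem 1 needs some restriction on $\sigma$. The proof adapts the information argument of Shamir (2014), and the conclusion parallels that of Dudeja and Hsu (2024).

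**Theorem 4.** *Let $n$ be a sufficiently large power of two, and let the noise be Gaussian with variance $\sigma^2\ge n^{k+1}$. Consider a one-pass algorithm with unlimited running time and $s$ bits of memory, where $1\le s\le cn^k$. Suppose that, for every rank-one sign tensor $T$, it achieves $\|\hat T-T\|\le1/2$ with probability at least $1/2$ from $N$ samples. Then*
$$
N\ge\frac{c\,\sigma^2n^k}{s\log n}.
$$

## Appendix A. Technical Lemmas

In this appendix and in Appendix B.1, the constants $C$ and $C_1$ do not depend on $C_0$. We choose $C_0$ last, so that each factor $L^C$ arising there is at most $\Theta$.

**Lemma 1 (one round).** *Let the triples in (2) be i.i.d., with $(i,j)$ uniform on $I\times J$, $\mathbb E[y\mid i,j]=M(i,j)$ and $\mathbb E[|y|^2\mid i,j]\le B$. Put $(M^*x)(j)=\mathbb E_ix(i)M(i,j)$, and define the Gram operator $G$ by $\langle h,Gx\rangle=\langle M^*h,M^*x\rangle$. For fixed $x,h:I\to\mathbb R$, the function $x'=\mathsf{Round}(x)$ satisfies $\mathbb Ex'=Gx$ and*
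$$
\operatorname{Var}\langle h,x'\rangle\le\frac Bm\Big(\|h\|^2\|M^*x\|^2+\|x\|^2\|M^*h\|^2\Big)+\frac{B^2|J|}{m^2}\|h\|^2\|x\|^2. \tag{5}
$$

*Proof.* The function $z$ is an average of $m$ independent copies of $|J|x(i)y\mathbf 1_j$. Each copy has mean $M^*x$ and expected squared norm at most $B|J|\|x\|^2$. Hence
$$
\mathbb E\|z\|^2\le\|M^*x\|^2+B|J|\|x\|^2/m.
$$
Given $z$, the quantity $\langle h,x'\rangle$ is an average of $m$ independent copies of $h(i)\langle y,z(j)\rangle$. Its conditional mean is $\langle M^*h,z\rangle$. Since $i$ and $j$ are independent, its conditional variance is at most $B\|h\|^2\|z\|^2/m$.

Finally, $\langle M^*h,z\rangle$ is an average of $m$ independent copies of $x(i)\langle y,(M^*h)(j)\rangle$. It has mean $\langle h,Gx\rangle$ and variance at most $B\|x\|^2\|M^*h\|^2/m$. The law of total variance gives (5). ∎

For $\Delta\le2/\lambda$, call the factors $P_1,\dots,P_k$ *$\Delta$-accurate* if there are frames $U_j$ of $\mathcal U_j$ with $\|P_j-U_j\|\le1/\Theta$ and $\|P_j-U_j\|_\infty\le\Delta$ for all $j$.

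**Lemma 2 (one sweep).** *Assume $L\le n$. Apply a sweep with $m'\ge\Theta^6n^{3/2}$ fresh samples to $\Delta$-accurate factors. For a suitable constant $C_1$, put*
$$
\theta(m')=\Lambda^{C_1}\sqrt{n\log(n/\delta)/m'}\le\Theta^{-2}n^{-1/4}.
$$
*With probability at least $1-\delta/(4n)$, the new factors are $\theta(m')(\Delta+\sigma)$-accurate, and*
$$
\|\hat T-T\|_\infty\le\Lambda^C\Delta+\theta(m')\sigma.
$$

*Proof.* Fix a mode $j$. Write $\phi=\phi_j$ and $\phi^\circ(\omega)=\bigotimes_{j'\ne j}U_{j'}(\omega_{j'})$. Then $T(\omega)=\langle w^\circ(\omega_j),\phi^\circ(\omega)\rangle$, where the columns of $w^\circ$ span $\mathcal U_j$, $\sigma_{r_j}(w^\circ)\ge\lambda$ and $\|w^\circ\|_\infty\le1$. By (1) and a telescoping sum,
$$
\|\phi\|_\infty\le\Lambda^C,\qquad\|\phi-\phi^\circ\|_\infty\le\Lambda^C\Delta.
$$

*Step 1: The population regression.* The matrices $Q=\phi^*\phi$ and $Q'=(\phi^\circ)^*\phi$ are Kronecker products of $k-1$ matrices within $3/\Theta$ of the identity. Both are therefore within $1/4$ of the identity in operator norm. The population solution of (3) is $w=w^\circ Q'Q^{-1}$. Its columns lie in $\mathcal U_j$, and $\sigma_{r_j}(w)\ge\lambda/2$.

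Since $w-w^\circ=w^\circ\big[(\phi^\circ-\phi)^*\phi\big]Q^{-1}$, the residual $\rho(\omega)=T(\omega)-\langle w(\omega_j),\phi(\omega)\rangle$ satisfies $\|\rho\|_\infty\le\Lambda^C\Delta$. The population normal equations give $\mathbb E[\rho\phi\mid\omega_j]=0$.

*Step 2: The sampling error.* By a Chernoff bound, an index $l$ receives at least $m'/(2n)$ samples, except with probability $e^{-m'/(8n)}$. Given their number, these samples are i.i.d. Let $\hat{\mathbb E}_l$ denote their average. Then
$$
\hat w_j(l)-w(l)=\hat{\mathbb E}_l[(\rho+\xi)\phi]\,\big(\hat{\mathbb E}_l[\phi^\top\phi]\big)^{-1}.
$$
The entries of $\phi^\top\phi$ are bounded by $\Lambda^C$. The coordinates of $(\rho+\xi)\phi$ are centered and sub-Gaussian with parameter $\Lambda^C(\Delta+\sigma)$. Apply Hoeffding's inequality and take a union bound over all $j$, $l$ and at most $\Lambda^C$ coordinates. With the stated probability, every empirical Gram matrix is within $1/4$ of its mean, and
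$$
\|\hat w_j-w\|_\infty\le\zeta:=\Lambda^C(\Delta+\sigma)\sqrt{n\log(n/\delta)/m'}\le\lambda/8.
$$
For $j=1$, we get $\|\hat T-T\|_\infty\le\|\rho\|_\infty+\zeta\|\phi\|_\infty$. This gives the bound on $\hat T$ when $C_1$ is large enough.

*Step 3: The new factor.* Weyl's inequality gives $\sigma_{r_j}(\hat w_j)\ge\lambda/4$. Let $\hat V$ and $\hat\Sigma$ hold the top $r_j$ right singular vectors and singular values of $\hat w_j$. The new factor is
$$
P'=\hat w_j\hat V\hat\Sigma^{-1}=U_jA+E,\qquad\|E\|_\infty\le4\zeta/\lambda,
$$
for some square matrix $A$. Since $P'$ and $U_j$ are frames, all singular values of $A$ are within $4\zeta/\lambda$ of one. If $O$ is the orthogonal polar factor of $A$, then (1) gives
$$
\|P'-U_jO\|_\infty\le8\zeta/\lambda^2\le\theta(m')(\Delta+\sigma).
$$
The right side is at most $3\Lambda\Theta^{-2}\le1/\Theta$, so both accuracy conditions hold. ∎

## Appendix B. Proofs

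### B.1 Proof of Theorem 2

By (4), $\tau\le C\log n$, which gives the sample count. The proof uses $O(\log n)$ events. Apart from the first event in Step 1, we give each a failure probability $\delta/(C\log n)$, conditionally on the past where appropriate. Each use of Markov's inequality then costs a factor of at most $CL$, and the total failure probability is at most $\delta/(2k)$.

Put $B=2\Lambda^2$, so that $\mathbb E[Y^2\mid\omega]\le B$. Let $M=W\Sigma V^\top$ be the $n^a\times n^b$ unfolding, and let $R$ be its rank. The signal carried by $x_t$ is the $R\times q$ matrix $H_t=W^*x_t$.

*Step 1: The seeds.* The columns of $H_0$ are $W(i_1)^\top,\dots,W(i_q)^\top$. By (1),
$$
\mathbb E\|q^{-1}H_0H_0^\top-I\|_{\rm F}^2\le\lambda^{-4}/q.
$$
Thus $H_0H_0^\top\succeq(q/2)I$, except with probability $\delta/(10k)$. Also $\|H_0\|_{\rm F}\le\sqrt q/\lambda$ and $\|x_0\|=\sqrt{qn^a}$.

*Step 2: Growth of the correlation.* We claim that for $0\le t\le\tau$,
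$$
\|x_t\|\le\Theta n^{a/2}(2\Theta/D)^t,\qquad\|H_t\|_{\rm F}\le2\Theta,\qquad\sigma_R(H_t)\ge\Theta^{-t}. \tag{6}
$$
Step 1 gives the case $t=0$. By Lemma 1, $x_{t+1}=W\Sigma^2H_t+e_{t+1}$, where $e_{t+1}$ is conditionally centered.

Sum (5) over the columns of $x_t$ and over an orthonormal basis of functions $h$. We have $\|M^*x_t\|\le\|H_t\|_{\rm F}$ and $\sum_h\|M^*h\|^2=\|T\|^2\le1$. Using $m\ge Dn^{k/2}\ge\max\{Dn^a,D^2\}$, we obtain
$$
\mathbb E[\|e_{t+1}\|^2\mid x_t]
\le\frac Bm\big(n^a\|H_t\|_{\rm F}^2+\|x_t\|^2\big)+\frac{B^2n^k}{m^2}\|x_t\|^2
\le\frac BD\|H_t\|_{\rm F}^2+\frac{2B^2}{D^2}\|x_t\|^2.
$$
If $h$ ranges only over the columns of $W$, we obtain instead
$$
\mathbb E[\|W^*e_{t+1}\|_{\rm F}^2\mid x_t]\le R\Big(\frac{2B}m+\frac{B^2n^b}{m^2}\Big)\|x_t\|^2\le\frac{3RB^2}{Dn^a}\|x_t\|^2.
$$
By Markov's inequality, we may assume that for all $t<\tau$,
$$
\|e_{t+1}\|\le\|H_t\|_{\rm F}+\frac\Theta D\|x_t\|,\qquad
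\|W^*e_{t+1}\|_{\rm F}\le\frac{\Theta\|x_t\|}{\sqrt{Dn^a}}.
$$

Suppose that (6) holds up to time $t<\tau$. Since $D\ge\Theta^6$,
$$
\|W^*e_{t+1}\|_{\rm F}\le\Theta^2D^{-1/2}(2\Theta/D)^t\le\Theta^{-t-1}.
$$
The recursion $H_{t+1}=\Sigma^2H_t+W^*e_{t+1}$ now gives
$$
\|H_{t+1}\|_{\rm F}\le\Theta+\sum_{u\ge1}\Theta^{-u}\le2\Theta,\qquad
\sigma_R(H_{t+1})\ge\lambda^2\Theta^{-t}-\Theta^{-t-1}\ge\Theta^{-t-1}.
$$
Moreover,
$$
\|x_{t+1}\|\le2\|H_t\|_{\rm F}+\frac\Theta D\|x_t\|\le4\Theta+\tfrac12\Theta n^{a/2}(2\Theta/D)^{t+1}.
$$
By (4), $D^{t+1}\le n^{a/2}$, so the last term is at least $\Theta^2\ge4\Theta$. This completes the induction.

*Step 3: The contracted stream.* Condition on $x_\tau$. The triples $(l,j,Yx_\tau(i))$ satisfy the hypotheses of Lemma 1 with $|I|=n$, $|J|=n^{b-1}$, second moment bound $B'=B\|x_\tau\|^2$, and mean
$$
F(l,j)=V(j,l)\Sigma H_\tau,\qquad\|F\|\le2\Theta.
$$
Let $G'$ be their Gram operator. For $h:[n]\to\mathbb R$, put $f_h(j)=\mathbb E_lh(l)V(j,l)\Sigma$. Then
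$$
\langle h,G'h\rangle=\|f_hH_\tau\|^2,\qquad
\|f_h\|^2=\mathbb E_{i,j}\big(\mathbb E_lh(l)T(i,j,l)\big)^2.
$$
The second expression vanishes for $h\perp\mathcal U_k$, and is at least $\lambda^2\|h\|^2$ for $h\in\mathcal U_k$. By (6), the range of $G'$ is therefore exactly $\mathcal U_k$. Its nonzero eigenvalues are at least $\lambda^2\Theta^{-2\tau}\ge\gamma$, where $\gamma:=\Theta^{-3\tau}$.

Next, (6) and (4) give
$$
\beta:=\frac{B'n^{b/2}}m\le\Theta^3(2\Theta)^{2\tau}\frac{n^{a/2}}{D^{2\tau+1}}\le\Theta^{-18\tau}.
$$
For unit functions $x$ and $h$, the variance in (5) is at most
$$
\nu=\frac{2B'\|F\|^2}{m}+\frac{B'^2n^{b-1}}{m^2}.
$$
Since $b\ge2$,
$$
n\nu\le8\Theta^2\beta+\beta^2\le\Theta^{-15\tau}. \tag{7}
$$

*Step 4: Recovery of the mode subspace.* Let $U$ be a frame of $\mathcal U_k$ and let $r=r_k$. Define
$$
\tan Z=\max_{v\ne0}\frac{\|Zv-UU^*Zv\|}{|U^*Zv|},
$$
which depends only on the span of $Z$.

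At the start, $\tan Z_0\le\|\Gamma\|_{\rm F}/\sigma_r(\Gamma')$, where $\Gamma$ and $\Gamma'$ are standard Gaussian matrices of sizes $n\times r$ and $r\times r$. If $\sigma_r(\Gamma')\le u$, some column of $\Gamma'$ is within $u\sqrt r$ of the span of the others. This has probability at most $r^{3/2}u$. Applying Markov's inequality to $\|\Gamma\|_{\rm F}^2$ as well, we may assume that $\tan Z_0\le\Theta\sqrt n$.

Write $\mathsf{Round}(Z_t)=G'Z_t+E_t$. Given $Z_t$, Lemma 1 yields $\mathbb E\|E_t\|^2\le rn\nu$ and $\mathbb E\|U^*E_t\|_{\rm F}^2\le r^2\nu$. By (7) and Markov's inequality, we may assume that in every round
$$
\|E_t\|\le\gamma\Theta^{-3},\qquad\|U^*E_t\|_{\rm F}\le\gamma\Theta^{-3}/\sqrt n.
$$
If $\tan Z_t\le\Theta\sqrt n$, every unit vector $v$ satisfies
$$
|U^*(G'Z_t+E_t)v|\ge\frac\gamma{1+\tan Z_t}-\frac{\gamma\Theta^{-3}}{\sqrt n}\ge\frac\gamma{2(1+\tan Z_t)}.
$$
In particular, $\mathsf{Round}(Z_t)$ has full column rank. Its component outside $\mathcal U_k$ comes only from $E_t$, so
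$$
\tan Z_{t+1}\le2\Theta^{-3}(1+\tan Z_t).
$$
The bound $\tan Z_t\le\Theta\sqrt n$ thus persists. After $\lceil\log n\rceil+2$ rounds, the frame $Z$ satisfies $\tan Z\le\Theta^{-2}$.

Aligning principal vectors gives a frame $U_k$ of $\mathcal U_k$ with $\|Z-U_k\|\le\sqrt{2r}\,\Theta^{-2}\le1/\Theta$. By (1), every row of $U_k$ lies in the ball of radius $1/\lambda$. Projecting the rows of $Z$ onto that ball cannot increase the error.

*Step 5: Memory.* In (2), a nonzero row of $z$ requires a sample whose row index is in the support of $x$. Likewise, a nonzero row of the output requires a sample whose column index is in the support of $z$. Let $z_t$ be the intermediate function in the round applied to $x_t$. Then
$$
\mathbb E|\operatorname{supp}z_t|\le\frac m{n^a}\mathbb E|\operatorname{supp}x_t|,\qquad
\mathbb E|\operatorname{supp}x_{t+1}|\le\frac m{n^b}\mathbb E|\operatorname{supp}z_t|.
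$$
Since $m\le(1+1/n)Dn^{k/2}$ and $\tau\le C\log n$, it follows that
$$
\mathbb E|\operatorname{supp}x_t|\le CqD^{2t}\quad(t\le\tau),\qquad
\mathbb E|\operatorname{supp}z_t|\le Cq\,n^{(b-a)/2}D^{2t+1}\quad(t<\tau).
$$

During contraction, we store $x_\tau$, functions on $[n]$, and one intermediate function on $[n]^{b-1}$. The last has at most $n$ rows if $b=2$. For general $b$, only samples with $i\in\operatorname{supp}x_\tau$ contribute to it, so its expected support size is at most $Cq\,n^{(b-a)/2}D^{2\tau+1}$.

Every stored row occupies at most $L^C$ words. Markov's inequality in each round gives both memory bounds. ∎

### B.2 Proof of Theorem 1

*Step 1: Choice of parameters.* In case (a), take
$$
\tau=\Big\lfloor\sqrt{\frac{\log n}{96\log\Theta}}\Big\rfloor,\qquad D=n^{a/(4\tau)}.
$$
The assumption on $L$ ensures $\tau\ge1$. We have $D^{2\tau}=n^{a/2}$ and $D\ge\Theta^{24\tau}$, so (4) holds. Also $\log D\le C\sqrt{\log n\log L}$. Since $b=2$, the memory bound of Theorem 2 equals $2\Theta n$.

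In case (b), take
$$
\tau=\Big\lfloor\frac{\varepsilon\log n}{24\log\Theta}\Big\rfloor\ge1,\qquad D=n^{(a/2+\varepsilon)/(2\tau+1)}.
$$
Then $D^{2\tau+1}=n^{a/2+\varepsilon}$ lies between $n^{a/2}\Theta^{24\tau}$ and $n^a$. Moreover, $\Theta^{4/\varepsilon}\le D\le\Theta^{24a/\varepsilon}$. Thus (4) holds, and the memory is at most $2\Theta n^{b/2+\varepsilon}$.

*Step 2: Resources.* In both cases, initialization and the first $K$ sweeps use at most $Cm\log n+Km\le N/2$ samples, and $\lfloor N/4\rfloor\ge m$. A sweep stores $\Lambda^Cn$ words. Each sample costs $L^C$ operations, and the linear algebra after a batch costs $L^Cn\le L^Cm$ operations.

*Step 3: Error.* By Theorem 2 and (1), the initial factors are $(2/\lambda)$-accurate with probability at least $1-\delta/2$. Since $m\ge\Theta^6n^{3/2}$, Lemma 2 applies successively to all $K+2\le2n$ sweeps, with total failure probability at most $\delta/2$.

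Put $\theta_0=\theta(m)$ and $\theta_1=\theta(\lfloor N/4\rfloor)\le\theta_0$. Iterating $\Delta\mapsto\theta_0(\Delta+\sigma)$ shows that the accuracy after $K$ sweeps is at most $2\Lambda\theta_0^K+\sigma$. After the next sweep it is at most $2\theta_1(\Lambda\theta_0^K+\sigma)$. The last sweep therefore gives
$$
\|\hat T-T\|_\infty\le\Lambda^{C_2}\big(\theta_1\sigma+\theta_0^{K+1}\big),
$$
where $C_2$ does not depend on $C_0$. The claim follows because $\Lambda^{C_2}\theta_0\le1$ and $\theta_0\le n^{-1/4}$. ∎

### B.3 Proof of Theorem 3

Relabel the positions so that $\alpha=\mathbb E[u_1\cdots u_k]\ne0$. Let $Y$ be the product of the first $k$ observed signs of a clause. Given the variables, its mean is $\alpha v_{i_1}\cdots v_{i_k}$.

Split the variables into $k$ equal blocks. Use a clause only if $i_j$ lies in block $j$ for every $j\le k$. This happens with probability at least $k^{-k}$, so with high probability the filtering costs only a constant factor in clauses. The selected clauses are i.i.d. uniform noisy entries of
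$$
T=\alpha\,v^{(1)}\otimes\cdots\otimes v^{(k)},
$$
where $v^{(j)}$ is the restriction of $v$ to block $j$. Apply Theorem 1 with side $n/k$, $\lambda=|\alpha|$, $\sigma=1$, $K=1$ and $\delta=1/\log n$. The entrywise error is $o(1)$, so every entry of $\hat T$ has the correct sign.

The $k$ fibers through $(1,\dots,1)$ now determine $\hat v^{(j)}=s_jv^{(j)}$, where $s_j=v^{(j)}(1)$. They also determine the sign of $T(1,\dots,1)=\alpha s_1\cdots s_k$.

It remains to align the blocks. For $j\ge2$, consider fresh clauses selected as above, except that $i_j$ lies in block 1. These occur with constant probability. On them, $Y\hat v_{i_1}\cdots\hat v_{i_k}$ has mean $s_1s_j\,T(1,\dots,1)$. By Hoeffding's inequality, $O(\log n)$ further clauses determine every $s_1s_j$ with probability $1-o(1)$. Multiplying $\hat v^{(j)}$ by $s_1s_j$ yields $s_1v$. ∎

### B.4 Proof of Theorem 4

Let $d=n^k$. The tensor products of rows of an $n\times n$ Hadamard matrix form an orthonormal basis $\chi_1,\dots,\chi_d$ of rank-one sign tensors. An estimate within $1/2$ of $\chi_h$ identifies $h$. Fix the algorithm's internal randomness so that its success probability, averaged over $h$, is at least $1/2$.

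*Step 1: Simulation from Gaussian vectors.* Put $u=\lfloor\sigma^2/(Cd\log d)\rfloor\ge cn/\log n$ and $\mu^2=ud/\sigma^2\le1/(C\log d)$. Let $\mathbb P_0$ be the standard Gaussian law on $\mathbb R^d$, and let $\mathbb P_h$ be its shift by $\mu$ in coordinate $h$.

If $g\sim\mathbb P_h$, the tensor $\mu^{-1}\sum_{h'}g_{h'}\chi_{h'}$ has independent $\mathcal N(\chi_h(\omega),\sigma^2/u)$ entries. By sufficiency of the Gaussian sample mean, each entry can be split into $u$ independent $\mathcal N(\chi_h(\omega),\sigma^2)$ observations without knowing $h$. These supply $ud/2$ uniformly located samples, unless some location is requested more than $u$ times. That event has probability at most $de^{-u/6}$.

The algorithm can therefore be simulated from
$$
N'=\lceil2N/(ud)\rceil\le1+CN\sigma^{-2}\log n
$$
vectors $g$, keeping $s$ bits between consecutive vectors. Since $s\le cd$, it suffices to show that $N'\ge c'd/s$ for a constant $c'>0$. We may assume $N'\le d$, and then the simulation fails with probability $o(1)$.

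*Step 2: Information per vector.* The likelihood ratio $e^{\mu g_h-\mu^2/2}$ lies in $[1/2,2]$, except with probability at most $d^{-2}$ under either $\mathbb P_0$ or $\mathbb P_h$. Clipping and normalizing it gives a law $\mathbb P_h'$ with density $f(g_h)\in[1/3,3]$ relative to $\mathbb P_0$. This law is within $O(d^{-2})$ of $\mathbb P_h$ in total variation. Replacing $\mathbb P_h$ by $\mathbb P_h'$ thus changes the success probability by $o(1)$.

Fix the current state and let $A$ be the next state. Its likelihood ratio is $\rho_h(A)=\mathbb E_0[f(g_h)\mid A]\in[1/3,3]$. By Pinsker's inequality,
$$
\mathrm{KL}\big(\mathbb P_0^A\,\|\,\mathbb P_h'^A\big)=\mathbb E_0[\rho_h-1-\log\rho_h]\le C\,\mathbb E_0(\rho_h-1)^2\le C\,I_0(g_h;A),
$$
where $I_0$ denotes mutual information under $\mathbb P_0$. The coordinates of $g$ are independent, so $\sum_hI_0(g_h;A)\le I_0(g;A)\le s$.

By the chain rule, the divergence between the laws of the whole state sequence, averaged over $h$, is at most $CN's/d$. Under $\mathbb P_0$, the probability of naming $h$, averaged over $h$, is at most $1/d$. Pinsker's and Jensen's inequalities now give
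$$
\tfrac12\le\tfrac1d+\sqrt{CN's/d}+o(1).
$$
Hence $N'\ge c'd/s$, as required. ∎
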